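# Active Search and Surveying with the Same Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

*Active search* spends a labeling budget on finding members of a class, and *active surveying* spends it on estimating their proportion. We ask how well one sequence of $t$ queries can do both. Dividing the budget in a fixed ratio can fail badly, because a slightly shortened search may find almost nothing.

We determine the tradeoff. For every prior with expected class proportion $\mu$, some policy finds a fraction $\rho$ of the optimal expected number of targets and has expected posterior variance at most

$$\frac1t\Big[\mu(1-\mu)+\frac{\rho(1-\mu)(\rho-\mu)_+}{1-\rho}\Big].$$

The constant is asymptotically optimal for every $\rho$ and $\mu$. In particular, a policy can match the worst-case accuracy of a full-budget random poll while keeping $(3-\sqrt5)/2\approx38\%$ of the optimal yield, and no larger share can be guaranteed. We then find the tradeoff up to absolute constants for arbitrarily rare classes, where a cube-root law takes over. Finally, we show how to obtain an unbiased estimate from any search policy without a prior, and we determine what the lack of a prior costs.

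## 1. Introduction

An auditor wants to catch fraud, and must also report how common fraud is. A chemist screening a library wants active compounds, and also wants to know how many remain. In both cases the two goals draw on one budget of expensive labels.

Garnett et al. (2012) formulated these goals as active search and active surveying. They derived the Bayesian optimal policy for each and observed that the two policies choose very different points. Here we ask what a single policy can guarantee for both.

The obvious approach reserves a fixed share of the budget for a random poll and searches with the rest. This is reasonable if the yield of a search is roughly proportional to its length. With correlated labels, however, a good search may invest most of its queries in locating a group of targets and collect them only at the end. Removing a tenth of the budget can then remove nearly all of the yield.

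Nevertheless, both goals can always be met up to constant factors, because they become difficult in different circumstances. When targets are common, a poll is already a fair search. When they are rare, a small poll already has small absolute error. We find the exact frontier that results. We also show how to free queries from the *middle* of a search, which is needed when the class is extremely rare or its prevalence is unknown.

Sections 2 and 3 give definitions and review earlier work. Section 4 presents a policy for both tasks, and Section 5 proves that its guarantee is optimal. Section 6 treats very rare classes, and Section 7 removes the prior.

## 2. Problem Definition

Let $\mathcal X$ be a set of $n$ points containing an unknown set $\mathcal R$ of *targets*, and let $\theta\triangleq\operatorname{card}\mathcal R/n$. A *prior* is any distribution on $\mathcal R$. Its *mean* is $\mu\triangleq\mathbb E\theta$, which we assume lies in $(0,1)$.

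A policy with budget $t\le n$ adaptively requests the labels of at most $t$ points, possibly using randomization, and ends with data $\mathcal D$. Its *yield* $Y$ is the number of targets in $\mathcal D$, and its *risk* is

$$\mathbb E\big[\operatorname{var}[\theta\mid\mathcal D]\big].$$

Up to sign and scale, these are the two objectives of Garnett et al. (2012). The risk is at most the mean squared error of any estimator of $\theta$ that the policy can compute. We write $\mathrm{OPT}$ for the largest expected yield attainable with budget $t$.

A *poll of size $r$* queries a uniformly random set of $r$ points. Given $\mathcal R$, its sample mean is unbiased, with variance at most $\theta(1-\theta)/r\le1/(4r)$.

We compare the yield with $\mathrm{OPT}$ and the risk with that of a poll. A multiplicative comparison with the optimal survey would be impossible. For example, take $t$ certain targets and $t$ independent points that are each targets with probability $\varepsilon$. The optimal survey has zero risk, and every policy with zero risk has expected yield $\varepsilon\,\mathrm{OPT}$.

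We will use a given search policy $\pi$ as a subroutine. We assume it is defined on all histories, and we write $Y_\pi$ for its yield when it runs undisturbed with budget $t$.

## 3. Related Work

Garnett et al. (2012) showed that further lookahead can improve a search by an arbitrary factor. Their proof uses *clumps*, groups of points that share one label. Jiang et al. (2017) proved that no efficient policy approximates $\mathrm{OPT}$ within a constant factor, by letting a small secret encode the location of many targets. Jiang et al. (2018) used a tree that must be descended sequentially to bound the cost of batching. Our hard instances combine these devices with a Beta–Bernoulli population. None of these results concerns searching and surveying at once.

Tradeoffs between reward and estimation have been studied for multi-armed bandits. Erraqabi et al. (2017) optimize a weighted combination of the two. Simchi-Levi and Wang (2023) determine the optimal order of the tradeoff between regret and the error in estimating differences between arms. Both assume independent draws from a fixed set of arms.

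Closest in aim are Henderson et al. (2023) and Chugg et al. (2023), who combine reward maximization with unbiased estimation of a population mean, motivated by tax audits. They randomize the selection using predicted rewards. To our knowledge, no earlier work guarantees a share of the optimal adaptive yield together with an accurate survey under arbitrary correlations.

Two further ideas are borrowed. Reporting fictitious negative labels to a search policy is the "pessimistic oracle" that Jiang et al. (2018) use to build batches. Choosing a sample size from a pilot sample goes back to Stein (1945).

## 4. A Policy for Both Tasks

Consider a rare class. A poll of about $\mu t$ points has variance about $1/t$. Cutting $\mu t$ queries from the end of a search loses at most $\mu t$ targets, which is also the expected yield of a poll of size $t$. Occasionally replacing the entire search by a poll can therefore repay the loss. Balancing these quantities leads to

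$$c(\rho,\mu)\triangleq\mu(1-\mu)+\frac{\rho(1-\mu)(\rho-\mu)_+}{1-\rho}.$$

For $\rho>\mu$ we will use the equivalent form

$$c(\rho,\mu)=\mu(1-\mu)\Big(1-\rho+\frac\rho a\Big),\qquad a\triangleq\frac{(1-\rho)\mu}{\rho(1-\mu)}\in(0,1).\tag{1}$$

**Theorem 1.** *For every prior with mean $\mu$, every budget $t$, and every $\rho\in(0,1)$, some policy has $\mathbb EY\ge\rho\,\mathrm{OPT}$ and risk at most $c(\rho,\mu)/t$.*

We first bound the cost of shortening a search and the risk of a small poll.

**Lemma 1.** *Query a set $S$ of at most $t$ points. Then run $\pi$ from its start, reusing known labels, until the total budget $t$ is spent. The yield is at least $Y_\pi-\operatorname{card}(S\setminus\mathcal R)$.*

*Proof.* Let $Q$ be the set queried by the undisturbed run of $\pi$. We query all but at most $\operatorname{card}(S\setminus Q)$ points of $S\cup Q$. Hence the yield is at least

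$$Y_\pi+\operatorname{card}\big((S\setminus Q)\cap\mathcal R\big)-\operatorname{card}(S\setminus Q)\ge Y_\pi-\operatorname{card}(S\setminus\mathcal R).\qquad\square$$

**Lemma 2.** *A policy that includes a poll of size $r\ge0$ has risk at most $\mu(1-\mu)/(r+1)$.*

*Proof.* If the poll finds $H$ targets, estimate $\theta$ by $(\mu+H)/(r+1)$. The mean squared error is at most

$$\frac{\mathbb E(\theta-\mu)^2+r\,\mathbb E[\theta(1-\theta)]}{(r+1)^2},$$

and the two expectations sum to $\mu(1-\mu)$. $\square$

*Proof of Theorem 1.* If $\rho\le\mu$, a poll of size $t$ suffices, since $\mathrm{OPT}\le t$.

Otherwise, let $\pi$ be an optimal search policy. With probability $1-\rho$, take a poll of size $t$. With probability $\rho$, take a poll of size $\lfloor at\rfloor$ and then run $\pi$ as in Lemma 1. Then

$$\mathbb EY\ge(1-\rho)\mu t+\rho\big(\mathrm{OPT}-(1-\mu)at\big)=\rho\,\mathrm{OPT}.$$

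The risk bound follows from Lemma 2 and (1). $\square$

The same construction keeps a fraction $\rho$ of the expected yield of any search policy, such as a limited-lookahead policy, with negligible extra computation. The theorem averages over the initial coin toss. Conditional on either outcome, the risk bound grows by a factor of at most $1/\rho$.

## 5. The Cost of Surveying

The policy above never uses a search query for estimation, and it never adapts the search to the shorter budget. It is natural to expect that full Bayesian planning would guarantee more. It does not.

This remains true under the condition that Garnett et al. (2012) use for pruning. Call a prior *monotone* if, given any data, observing a further nontarget never raises the probability that another point is a target.

**Theorem 2.** *Let $\rho,\mu\in(0,1)$ and $\varepsilon>0$. For every sufficiently large $t$, there is a monotone prior with mean $\mu$ under which every policy with $\mathbb EY\ge\rho\,\mathrm{OPT}$ has risk at least $(c(\rho,\mu)-\varepsilon)/t$.*

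Our instances have two independent parts. The first rewards a long search. The second, called the *crowd*, contains almost all of the points.

The crowd has $n_0$ points, which are independently targets with probability $\xi$, where $\xi\sim\operatorname{Beta}(\kappa\mu',\kappa(1-\mu'))$. We choose $\mu'$ so that the whole prior has mean exactly $\mu$. By choosing $n_0$ last and large enough, we may make $\mu'$ as close to $\mu$, and $(n_0-t)/n$ as close to 1, as we wish.

Let $\tau$ be the number of queries made in the crowd, and let $m\triangleq\mathbb E[\xi\mid\mathcal D]$. Conditioning on $\xi$ and applying the law of total variance gives

$$\operatorname{var}[\theta\mid\mathcal D]\ge\Big(\frac{n_0-t}{n}\Big)^2\frac{m(1-m)}{\kappa+\tau+1}.\tag{2}$$

We will also use the FKG inequality (Fortuin et al., 1971). It states that if a mass function on a Boolean cube satisfies $P(y\vee y')P(y\wedge y')\ge P(y)P(y')$, then any two increasing functions are nonnegatively correlated. This lattice condition holds for product measures, and it is preserved by multiplying factors and by fixing coordinates.

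*Proof of Theorem 2.* Fix $\lambda\in(0,1)$, to be chosen below, and set

$$g\triangleq\lceil\lambda t\rceil,\quad L\triangleq t-g,\quad h\triangleq\lceil t^{1/4}\rceil,\quad p\triangleq h/L,\quad\kappa\triangleq\sqrt t.$$

The first part of the instance is a complete $t$-ary tree of depth $h$. Each edge is open independently with probability $p$. Each vertex other than the root is a point, and it is a target when its whole path from the root is open. We replace each leaf by a clump of $t$ points carrying its label.

*Monotonicity.* Each parent–child factor satisfies the lattice condition, because a nontarget cannot have a target child. So do the equality constraints within clumps. So does the law of the crowd, whose mass is a log-convex function of its number of targets. Any two labels are therefore nonnegatively correlated given any data, and the prior is monotone.

*The optimal yield.* Starting at the root, query children of the current vertex until one is a target, and move to it. The time needed to reach a clump is a sum of $h$ geometric variables, with mean $h/p=L$. Spending the remaining queries in that clump gives $\mathrm{OPT}\ge g$.

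*The yield of any policy.* Call an edge *known* if it lies on the path to an observed target. Given the data, the other edges follow a product measure conditioned on a decreasing event. By FKG, a point whose path has $i$ unknown edges is a target with probability at most $p^i$. Call a positive answer with $i\ge1$ a *discovery*.

The expected number of discoveries is at most $pt$. Each accounts for at most $h$ targets at internal vertices, so these vertices contribute at most $hpt=O(\sqrt t)$ to the expected yield.

With probability at least $1-tp^2=1-o(1)$, every discovery has $i=1$, and reaching a clump then requires $h$ discoveries. For fixed $\eta>0$, the number of discoveries in the first $b\triangleq\lfloor(1-\eta)L\rfloor$ tree queries is stochastically dominated by $\operatorname{Bin}(b,p)$. By Chebyshev's inequality, it reaches $h$ with probability at most $1/(\eta^2h)=o(1)$. Outside these exceptional events, the policy finds at most $(t-\tau-b)_+$ targets in clumps. As $\eta$ is arbitrary, the tree contributes at most $\mathbb E(g-\tau)_++o(t)$, uniformly over policies.

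The crowd contributes $\mathbb E[\xi\tau]=\mu\,\mathbb E\tau+o(t)$, because $\operatorname{var}\xi\to0$.

*Passing to the limit.* Suppose the theorem fails along a sequence of budgets and policies. Pass to a subsequence on which $\tau/t$ converges in distribution to a variable $A\in[0,1]$. The yield bounds give

$$\rho\lambda\le\mathbb E\big[\mu A+(\lambda-A)_+\big].\tag{3}$$

Since $\operatorname{var}m\le\operatorname{var}\xi$, we have $m\to\mu$ in probability. Then (2) and Fatou's lemma give, with $1/0=\infty$,

$$\liminf\ t\cdot\text{risk}\ge\mu(1-\mu)\,\mathbb E[1/A].\tag{4}$$

If $\rho\le\mu$, this is already a contradiction for any $\lambda$, because $A\le1$.

If $\rho>\mu$, take $a$ from (1) and choose $\lambda\triangleq\mu+(1-\mu)(2a-a^2)$. For every $A\in[0,1]$,

$$\mu A+(\lambda-A)_+\le\mu+(1-\mu)(2a-a^2-A)_+\le\mu+(1-\mu)a^2\Big(\frac1A-1\Big),$$

where the second step uses $2a-A\le a^2/A$. The definition of $a$ also gives $\rho\lambda-\mu=\rho(1-\mu)a(1-a)$. Substituting into (3),

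$$\mathbb E[1/A]\ge1-\rho+\rho/a.$$

By (1), the right side of (4) is at least $c(\rho,\mu)$, a contradiction. $\square$

Maximizing over $\mu$ gives the frontier over all priors.

**Corollary 1.** *The smallest $c$ for which yield $\rho\,\mathrm{OPT}$ and risk $c/t$ can be guaranteed together, for all priors and budgets, is*

$$\begin{cases}1/4,&0<\rho\le(3-\sqrt5)/2,\\[2pt]\dfrac{(1-\rho)^3}{4(1-2\rho)},&(3-\sqrt5)/2\le\rho\le\sqrt2-1,\\[8pt]\dfrac{\rho^2}{1-\rho},&\sqrt2-1\le\rho<1.\end{cases}$$

*Proof.* By Theorems 1 and 2, the answer is $\sup_\mu c(\rho,\mu)$, which is at least $1/4$. For $\mu\ge\rho$ we have $c(\rho,\mu)\le1/4$. For $\mu\le\rho$,

$$c(\rho,\mu)=\frac{(1-\mu)\big(\rho^2+(1-2\rho)\mu\big)}{1-\rho}.$$

If $\rho\ge\sqrt2-1$, then $1-2\rho\le\rho^2$, and the supremum is $\rho^2/(1-\rho)>1/4$, approached as $\mu\to0$.

Otherwise, the quadratic has maximum $(1-\rho)^3/(4(1-2\rho))$, attained at $\mu=\frac12-\frac{\rho^2}{2(1-2\rho)}$. This maximum exceeds $1/4$ exactly when $\rho>(3-\sqrt5)/2$, and in that case the maximizer lies in $(0,\rho)$. $\square$

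## 6. Very Rare Targets

When $\mu$ is tiny, a variance of order $1/t$ says little. A more demanding goal is to match a poll of a given size $s$ at the prevalence in question, that is, to have risk at most $\mu(1-\mu)/s$.

Let $\rho^*(t,s,\mu)$ be the largest fraction of $\mathrm{OPT}$ that can be guaranteed under this constraint for all priors with mean $\mu$. Theorem 1 gives a fraction that vanishes as $\mu\to0$ with $t$ and $s$ fixed. The true fraction does not vanish.

**Theorem 3.** *For all integers $1\le s\le t/2$ and all $\mu\in(0,1)$,*

$$\rho^*(t,s,\mu)=\Theta\bigg(\min\Big\{1,\ \sqrt{\frac{\mu t}{s}}+\Big(\frac t{s^2}\Big)^{1/3}\Big\}\bigg),$$

*with absolute constants.*

Thus the accuracy of a poll of size $\sqrt t$ always costs only a constant factor in yield. Matching a poll of size $t/2$ leaves a fraction of order $\sqrt\mu+t^{-1/3}$.

### 6.1. A lower bound on $\rho^*$

For the first term, apply Theorem 1 with $\rho=\frac12\min\{1,\sqrt{\mu t/s}\}$. The risk is at most

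$$\frac{\mu(1-\mu)}t\Big(1+\frac{2\rho^2}\mu\Big)\le\frac{\mu(1-\mu)}s.$$

For the second term we use a different way of saving queries. To *skip* a block of steps of $\pi$, we do not make its queries in those steps, and we tell it that the points were nontargets. If the block contains no target in the undisturbed run, every report is correct and we save the queries at no loss.

Let $q\triangleq\min\{1,(t/s^2)^{1/3}\}$ and $k\triangleq\lceil qs\rceil$. Since $qs\ge1$, we have $k\le2qs$. Let $t_0\triangleq\lfloor t/2\rfloor\ge k$. The first $t_0$ steps contain $J\triangleq\lfloor t_0/k\rfloor\ge t/(6k)$ disjoint blocks of length $k$. Choose one of four plans.

1. With probability $1/4$, run $\pi$ for $t_0$ steps and poll $t-t_0$ points.
2. With probability $q/8$, run $\pi$ for $t-k$ steps and poll $k$ points.
3. With probability $q/8$, run $\pi$ to the end, skipping a uniformly random one of the $J$ blocks, and poll $k$ points.
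4. Otherwise, poll $t$ points.

Given $\mathcal R$, the mean of the poll is unbiased, with variance at most

$$\theta(1-\theta)\Big(\frac1{2t}+\frac q{4k}+\frac3{4t}\Big)\le\frac{\theta(1-\theta)}s.$$

Since $\mathbb E[\theta(1-\theta)]\le\mu(1-\mu)$, the risk constraint holds.

Now fix $\mathcal R$ and the random choices of $\pi$. Suppose $\pi$ finds $N_0$ targets in its first $t_0$ steps.

- If $Y_\pi\ge2k$, plan 2 contributes at least $qY_\pi/16$ to the expected yield.
- If $N_0\le J/2$, at least half of the blocks contain no target, so plan 3 contributes at least $qY_\pi/16$.
- In the remaining case, plan 1 contributes at least
$$\frac{N_0}4\ge\frac t{48k}\ge\frac{t\,Y_\pi}{96k^2}\ge\frac{t\,Y_\pi}{384q^2s^2}\ge\frac{qY_\pi}{384}.$$

Taking $\pi$ optimal gives $\rho^*\ge q/384$.

### 6.2. An upper bound on $\rho^*$

We need an instance whose search time is more tightly controlled than that of the tree.

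An $(L,p,C)$-*lock* has $L$ points called *pins*, each independently a target with probability $p$. It also has a clump of $C$ points for each subset of the pins. The clump indexed by the set of target pins consists of targets, and all other clumps consist of nontargets. If $g\triangleq t-L\le C$, reading all the pins and then querying the correct clump gives $\mathrm{OPT}\ge g$.

**Lemma 3.** *Run any policy on a lock together with other points whose labels are independent of it. Let $g=t-L\ge1$, let $\tau$ be the number of queries outside the lock, and let $U$ be the event that a target in a clump is found.*

*(a) The expected number of targets found in the lock is at most $g\Pr(U)+2pt+1/p$.*

*(b) If $p=1/g$, then*

$$\Pr(U)\le\frac t{g^2}+\sum_{j\ge1}e^{3-j}\Pr(\tau<jg).$$

*Proof.* We answer the policy's lock queries through a *reader*, who inspects pins one at a time. Initially and after each inspection, the reader is told whether any target pin remains uninspected. The reader is *finished* once none remains.

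To answer a pin query, the reader inspects that pin if it has not already done so. To answer a query in the clump indexed by a set $B$, it inspects the uninspected pins of $B$ in order, stopping at the first nontarget. It then knows whether $B$ is the set of target pins. Each lock query thus causes at most one nontarget to be inspected.

List the pin labels in order of inspection, appending the uninspected pins at the end. Let $N$ be the number of target pins. Given $N$, the reader's messages are determined by the labels already inspected, so the list is a uniformly random arrangement. It therefore consists of independent Bernoulli($p$) variables.

Let $F$ be the position of the last target in the list, with $F=0$ if there is none. For integers $k\ge0$,

$$\Pr(F\le L-k)\le(1-p)^k.\tag{5}$$

The same bound holds conditionally on any history at which the reader is unfinished. Indeed, after $b$ inspections, such a history tells us only that $F>b$ about the rest of the list.

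Let $T$ be the number of lock queries after which the reader is first finished, with $T=\infty$ if this never happens. No clump target is found before lock query $T$, and

$$F\le T+N.\tag{6}$$

*(a)* On $U$, the number of clump targets found is at most $t-T+1\le g+(L-F)+N+1$. The pins supply at most $N$ further targets. We have $\mathbb EN\le pt$, and (5) gives $\mathbb E[L-F]\le1/p-1$. This proves (a).

*(b)* Markov's inequality gives $\Pr(N>g)\le t/g^2$. The rest of $U$ is covered by the events

$$E_j\triangleq\{t-jg<T\le t-(j-1)g,\ N\le g\},\qquad j\ge1.$$

On $E_j$, (6) gives $F\le L-(j-3)g$.

If $t-jg\ge0$, let $G_j$ be the event that the policy issues lock query number $t-jg+1$ while the reader is unfinished. Otherwise, let $G_j$ be the sure event. In both cases $E_j\subseteq G_j\subseteq\{\tau<jg\}$. By (5) and its conditional version, $\Pr(E_j)\le e^{3-j}\Pr(G_j)$; this is trivial for $j\le3$. Summing over $j$ proves (b). $\square$

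To finish the proof of Theorem 3, set

$$g\triangleq\Big\lceil\max\big\{(ts)^{1/3},\sqrt{\mu ts}\big\}\Big\rceil\le t.$$

Combine a $(t-g,1/g,g)$-lock with a crowd having $\kappa=g$. Then $\mathrm{OPT}\ge g$.

The posterior mean of $\xi$ satisfies $m\ge g\mu'/(g+\tau)$ and $1-m\ge g(1-\mu')/(g+\tau)$. For a sufficiently large crowd, we have $\mu'\le2\mu$, and (2) gives

$$\operatorname{var}[\theta\mid\mathcal D]\ge\frac{\mu(1-\mu)}{2(j+1)^3g}\quad\text{whenever }\tau<jg.$$

Any policy with risk at most $\mu(1-\mu)/s$ therefore has $\Pr(\tau<jg)\le2(j+1)^3g/s$. Lemma 3(b) now gives $\Pr(U)\le t/g^2+O(g/s)$.

The expected yields from the pins, the crowd, and the clumps are at most $t/g$, $2\mu t$, and $g\Pr(U)$, respectively. Hence

$$\frac{\mathbb EY}{\mathrm{OPT}}\le\frac{2t}{g^2}+\frac{2\mu t}g+O\Big(\frac gs\Big)=O\bigg(\sqrt{\frac{\mu t}s}+\Big(\frac t{s^2}\Big)^{1/3}\bigg).$$

Together with $\rho^*\le1$, this proves Theorem 3. $\square$

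## 7. Surveying Without a Prior

Theorem 1 requires the mean $\mu$, and its guarantees are averages over the prior. In practice we may trust a model to guide a search but not to justify a published estimate. We now give guarantees that hold for every fixed target set. Expectations in the statement are over the policy's own randomization.

**Theorem 4.** *Let $\rho\in(0,1)$ and $\delta\triangleq1-\rho$, and suppose $\delta\sqrt t\ge16$. From any search policy $\pi$ we can construct a policy with the same budget, and an estimator $\hat\theta$, such that for every $\mathcal R$:*

1. *$\mathbb EY\ge\rho\,\mathbb EY_\pi$;*
2. *$\hat\theta$ is unbiased, with variance $O(1/(\delta^2t))$;*
3. *for fixed $\rho$ and $\theta\in(0,1)$, the variance is at most $(c(\rho,\theta)+o(1))/t$ as $t\to\infty$.*

*Conversely, if also $\delta\le1/8$, there are $\mathcal X$ and $\pi$ such that every policy satisfying item 1, with any estimator, has mean squared error $\Omega(1/(\delta^2t))$ for some $\mathcal R$.*

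The Bayesian frontier is thus reached without a prior at every fixed prevalence. In the worst case, however, the variance rises from order $1/(\delta t)$ to order $1/(\delta^2t)$. The extra cost arises because we must find out whether targets are rare before we know that a poll will repay us. We obtain the queries for this by skipping.

**Lemma 4.** *For $1\le k\le t$, there is a policy with budget $t-k$ whose expected yield is at least $(1-4k/\sqrt t)\,\mathbb EY_\pi$ for every $\mathcal R$.*

*Proof.* Choose uniformly one of $\lfloor t/k\rfloor$ disjoint blocks of $k$ consecutive steps, and run $\pi$. If fewer than $\sqrt t$ targets have been found when the chosen block begins, skip it and continue to the end. Otherwise, stop after step $t-k$.

Fix $\mathcal R$ and the random choices of $\pi$. Call a block *bad* if, in the undisturbed run, it contains a target and is preceded by fewer than $\sqrt t$ targets. There are at most $\lceil\sqrt t\rceil$ bad blocks, so we choose one with probability at most $3k/\sqrt t$.

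If the chosen block is not bad, then either we lose nothing, or $Y_\pi\ge\sqrt t$ and we lose at most $k\le kY_\pi/\sqrt t$. $\square$

*Proof of Theorem 4.* Let $r\triangleq\lfloor\delta\sqrt t/16\rfloor\ge1$ and $t'\triangleq t-r\ge t/2$. Draw a pilot sample of $r$ points uniformly with replacement, and let $H$ be the number of draws that are targets. Repeated points need no new query. Continue as follows.

- If $H=0$, then with probability $\delta/2$ take a fresh poll of size $t'$. Otherwise, make $r$ fresh uniform draws and run the policy of Lemma 4 with $k=2r$.
- If $H\ge1$, then with probability $\delta$ take a fresh poll of size $t'$. Otherwise, make $M-r$ fresh uniform draws and run $\pi$ as in Lemma 1, where
$$M\triangleq\min\bigg\{t,\ \Big\lfloor\frac{\delta t'}\rho\cdot\frac{H-\frac12}{r-H+1}\Big\rfloor\bigg\}.$$

The expression inside the floor is at least $\delta tH/(4r)\ge2r$. Consequently

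$$M-r\ge\frac M2\ge\min\Big\{\frac t2,\ \frac{\delta tH}{16r}\Big\}.\tag{7}$$

Let $\hat\theta$ be the mean of the fresh sample. It is unbiased given the pilot and the coin toss.

*Yield.* Let $P_0\triangleq\Pr(H=0)$. The polls of size $t'$ contribute at least

$$\delta(1-P_0/2)\,\theta t'.\tag{8}$$

By Lemma 4, the search branch with $H=0$ contributes at least $P_0(1-\delta/2)^2\,\mathbb EY_\pi\ge P_0\rho\,\mathbb EY_\pi$.

Conditioning on $H\ge1$ can only lower the expected number of nontargets in the pilot. By Lemma 1, the other search branch therefore contributes at least

$$(1-P_0)\rho\,\mathbb EY_\pi-\rho(1-\theta)\,\mathbb E[M;H\ge1].\tag{9}$$

For $1\le j\le r$, the binomial probabilities satisfy

$$(1-\theta)\frac j{r-j+1}\Pr(H=j)=\theta\Pr(H=j-1).$$

The subtracted term in (9) is thus at most

$$\delta t'\theta\sum_{j=1}^r\Big(1-\frac1{2j}\Big)\Pr(H=j-1)\le\delta t'\theta\,(1-P_0/2),$$

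which is (8). Adding the three contributions proves item 1.

*Variance.* The variance is at most $\theta(1-\theta)$ times the expected reciprocal size of the fresh sample. We may assume $\theta>0$. The polls of size $t'$ contribute at most $1/(2t)$. The search branch with $H=0$ contributes at most $\theta(1-\theta)^r/r\le1/r^2$. For the last branch, we use

$$\mathbb E[1/H;H\ge1]\le2\,\mathbb E\frac1{H+1}\le\frac2{(r+1)\theta}.$$

With (7), this bounds its contribution by $1/(2t)+32/(\delta t)$. Since $r\ge\delta\sqrt t/32$, item 2 follows.

Now fix $\rho$ and $\theta$. Any fixed deviation of $H/r$ from $\theta$ has probability $e^{-\Omega(\sqrt t)}$, by Hoeffding's inequality, and so contributes $o(1/t)$ to the variance. As $H/r\to\theta$, we have $(M-r)/t\to\min\{1,a\}$, with $a$ given by the formula in (1) at $\mu=\theta$. Thus $t$ times the variance is at most

$$\theta(1-\theta)\Big(\delta+\frac\rho{\min\{1,a\}}\Big)+o(1)=c(\rho,\theta)+o(1).$$

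*Converse.* The hypotheses give $\sqrt t\ge128$, so $g\triangleq\lceil24\sqrt t\rceil\le t$. Take a $(t-g,t^{-1/2},t)$-lock and a very large crowd, at first containing no targets. Let $\pi$ be an optimal search policy for this prior. By Lemma 3(a),

$$g\le\mathrm{OPT}\le g+3\sqrt t\le28\sqrt t.$$

Consider any policy satisfying item 1. Under this prior, its expected yield is at least $\rho\,\mathrm{OPT}\ge7g/8$. Lemma 3(a) then gives $\Pr(U)\ge3/4$.

We could improve this policy by answering its $\tau$ crowd queries negatively without making them. On $U$, we could spend the saved queries on $\tau$ more targets in the clump. Hence

$$\mathbb E[\tau;U]\le\mathrm{OPT}-\mathbb EY\le28\delta\sqrt t.$$

With $K\triangleq112\delta\sqrt t$, Markov's inequality gives $\Pr(\tau\le K)\ge1/2$.

Now make each crowd point a target independently with probability $\eta\triangleq1/(2K)$. Run the policy again, with the same lock and the same random choices. With probability at least $\frac12(1-\eta)^K\ge\frac14$, the two runs coincide and return the same estimate.

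For a large enough crowd, the two values of $\theta$ differ by at least $\eta/2$, except with probability $1/8$. So with probability at least $1/8$, the two squared errors sum to at least $\eta^2/8$. Some target set therefore has mean squared error at least $\eta^2/128=\Omega(1/(\delta^2t))$. $\square$

## 8. Conclusion

We have determined how well one sequence of queries can serve as both a search and a survey. For a class of fixed prevalence, the worst-case tradeoff has a closed form. It is attained by randomizing between a poll and a shortened search, and further planning cannot improve it, even for monotone priors. For very rare classes, and when no prior is available, skipping queries inside the search gives guarantees of optimal order.

Our hard instances use populations much larger than the budget, and we have not optimized the constants in Theorems 3 and 4. It remains open how much the tradeoff improves when the budget is a substantial fraction of the population.
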